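\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{The Sharp Rate $N^{-2}$ in First Order Mean Field Type Control\\ with Smooth Nonconvex Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Cheung and Yam lift first order mean field type control problems to the Hilbert space $L^2_m$, in which an atom of the initial law $m$ cannot be split. We determine the cost of this restriction when there is no convexity in the state or in the law. The drift is Lipschitz, nonlinear in the state and the law, and linear in the control. The cost is strongly convex in the control and satisfies growth conditions, and the initial positions lie in a fixed ball. For smooth data, the loss is at most a constant times the square of the largest atom. In particular, in every dimension $n$, the value of the $N$-agent problem differs from the mean field value at the empirical measure by $O(N^{-2})$, and this rate is attained. It persists when the control is restricted to an arbitrary compact set. If the data have only two derivatives, the rate is $N^{-\min(2,1+2/n)}$ up to logarithmic factors, and this exponent is optimal. We also find the optimal exponents on a Sobolev scale of assumptions.
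\end{abstract}

\section{INTRODUCTION}

Control problems for probability measures are commonly studied by lifting them to a Hilbert space. Lions \cite{Lions} uses random variables on an atomless probability space. Bensoussan, Cheung and Yam \cite{BCY} use instead $\cH_m=L^2_m(\R^n;\R^n)$, so that each agent is labelled by its initial position. Under convexity assumptions they solve the first order problem with linear drift on any horizon, and Bensoussan, Wong, Yam and Yuan \cite{BWYY} carry the approach to nonlinear mean field dynamics. The two liftings differ at the atoms of $m$, which in $\cH_m$ have to move in one piece. If $m$ is the empirical measure $m^N_{\mathbf x}$ of $N$ distinct points, the problem in $\cH_m$ is the $N$-agent problem, with value $V^N(\mathbf x,t)$, while the lifting of Lions gives the mean field value $U(m^N_{\mathbf x},t)$. \'Swi\k{e}ch and Wessels \cite{SW} show that these values coincide under convexity conditions which make $U$ regular. In general it pays to split an atom, and they differ. To measure the difference is to find the rate of convergence in first order mean field type control.

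Convergence without a rate is proved by Fornasier et al.\ \cite{FLOS}, Gangbo et al.\ \cite{GMS} and Cavagnari et al.\ \cite{CLOS}. On the torus and without idiosyncratic noise, Cecchin, Daudin, Jackson and Martini \cite{CDJM} prove $0\le V^N-U\le CN^{-1/n}$ for $n\ge3$, and show that this is attained for nonsmooth costs. They also point out an obstacle to exploiting smoother data: without noise, $U$ does not inherit their regularity. In the stochastic problem, Daudin, Delarue and Jackson \cite{DDJ} obtain the rate $N^{-1/2}$ for nondegenerate noise and data that are regular in a negative Sobolev norm. Cardaliaguet et al.\ \cite{CJMS} obtain $N^{-1}$ in the region where $U$ is smooth, and Munoz \cite{Munoz} has recently found optimal rates for nonsmooth data. Closest to our result is a line of work in optimization based on the Shapley--Folkman lemma. Improving on Wang \cite{Wang}, Bonnans et al.\ \cite{BLOPW} bound the relaxation gap by $C\min(q,N)/N^2$ when the agents interact only through a smooth convex function of an average in a space of dimension $q$. In a control problem this average is the whole flow of measures, so $q$ is in general infinite and the bound is $C/N$. Interaction through the dynamics is outside that framework.

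We prove that for smooth data the true order is $N^{-2}$. We consider the dynamics $\dot x=A(x,m)+Bv$, where $A$ is Lipschitz and $B$ is any matrix. The cost is strongly convex in $v$ and satisfies the growth conditions of Section \ref{sec:ass}. We assume no convexity in $x$ or $m$, and no smallness of the horizon or of the nonlinearity. For smooth data and initial positions in a fixed ball,
\begin{equation}\label{eq:intro}
0\le V^N(\mathbf x,t)-U(m^N_{\mathbf x},t)\le \frac{C}{N^2}.
\end{equation}
This holds in every dimension and at every such configuration, including those at which the value functions are singular. It also holds if $v$ is restricted to any compact set, for instance a finite one. More generally, a lifting whose atoms have mass at most $a$ loses at most $Ca^2$. We then determine how the exponent depends on the regularity. With two derivatives, as in \cite{BCY}, it is $\min(2,1+2/n)$. If second order remainders are controlled in $H^{-r}$, $r>n/2+1$, and first derivatives have a corresponding H\"older regularity, it is $\min(2,2r/n)$. Examples show that all these exponents are optimal, and that the bound on the initial positions cannot be dropped. Logarithmic factors appear for $r=n$, and for two derivatives when $n\ge2$. We do not know whether they are needed.

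The proof uses no regularity of $U$. We split the agents into finitely many pieces and regard the optimal cost as a function of the masses of the pieces. By the maximum principle, all optimal trajectories belong to one regular family with $n$ parameters. We deduce that when there are $q$ fractional pieces, mass can be exchanged among them in a direction along which the cost is concave up to a quadratic error with a small coefficient $\lambda(q)$. Following such directions reassembles the agents at a total cost $N^{-2}\sum_{q\le N}\lambda(q)$, and for smooth data the series converges. The rounding builds on ideas from discrepancy theory and combinatorial optimization: the iterated rounding of Beck and Fiala \cite{BF}, Banaszczyk's balancing of vectors in ellipsoids \cite{Banaszczyk}, rounding along cycles as in Ageev and Sviridenko \cite{AS}, and the use of a subspace of proportional dimension as in Bansal \cite{Bansal}.

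Section 2 describes the model. Section 3 gives the optimality system for finitely many pieces, with bounds independent of their number and masses. Section 4 contains the two main estimates, and Section 5 the rounding argument. The main theorem is proved in Section 6. In Section 7 we apply it to $\cH_m$ and to the $N$-agent problem, and prove the lower bounds.

\section{THE MODEL}

\subsection{ASSUMPTIONS}\label{sec:ass}

Let $\cP_2$ be the space of probability measures on $\R^n$ with finite second moment, with the metric $W_2$. Let $W_1$ be the Wasserstein distance of order one, and $\Ball_\rho$ the closed ball of radius $\rho$ about the origin. We write $\langle\phi,\nu\rangle=\int\phi\,d\nu$. The functional derivative of $F:\cP_2\to\R$ is defined by
\begin{equation}\label{eq:fd}
F(m')-F(m)=\int_0^1\Big\langle\frac{dF}{dm}(m+\theta(m'-m)),m'-m\Big\rangle d\theta,\qquad \frac{dF}{dm}(m)(0)=0,
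\end{equation}
and $D\frac{dF}{dm}(m)(x)$ is its gradient in $x$. For a real number $k\ge1$, write $k=j+\vartheta$ with $j$ an integer and $0<\vartheta\le1$, and let $\cC^k$ be the H\"older space $C^{j,\vartheta}$. Thus $\cC^1$ consists of the bounded Lipschitz functions.

The data are a horizon $T>0$, an $n\times d$ matrix $B$, a set of control values $\cU\subset\R^d$, and functions
\[
A:\R^n\times\cP_2\to\R^n,\qquad L:\R^n\times\R^d\to\R,\qquad F,F_T:\cP_2\to\R.
\]
The first two assumptions are global.
\begin{enumerate}
\item[(A1)] $L$ is twice continuously differentiable, and for some $\gamma>0$,
\begin{gather*}
|A(x,m)-A(x',m')|\le\gamma\big(|x-x'|+W_1(m,m')\big),\\
|D^2L|\le\gamma,\qquad D^2_{vv}L\ge\gamma^{-1}I,\qquad L(x,v)\ge\gamma^{-1}|v|^2-\gamma.
\end{gather*}
\item[(A2)] $D_xA$, the functional derivatives of $A,F,F_T$, and the gradients $D\frac{dA}{dm}$, $D\frac{dF}{dm}$, $D\frac{dF_T}{dm}$ exist and are jointly continuous. The function $F$ is bounded below, and
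\[
\Big|D\frac{dF}{dm}(m)(x)\Big|\le c(m)(1+|x|),\qquad \frac{dF}{dm}(m)(x)\ge-c(m)(1+|x|),
\]
where $c$ is bounded on bounded subsets of $\cP_2$. The same holds for $F_T$.
\end{enumerate}

The third assumption is local. It involves an exponent $k\ge1$, a space $\cE$ of functions on $\Ball_\rho$, and a norm $\|\cdot\|_*$ on signed measures of zero mass. We treat three cases.
\begin{enumerate}
\item[(S)] $\cU=\R^d$, $\cE=H^r(\Ball_\rho)$, and $\|\cdot\|_*$ is the norm of $H^{-r}(\R^n)$, where $r>\frac n2+1$ and $k>\min(r,n)-\frac n2$.
\item[(W)] $\cU=\R^d$, $\cE=\cC^1(\Ball_\rho)$, $\|\nu\|_*=\sup\{\langle\phi,\nu\rangle:\operatorname{Lip}\phi\le1\}$, and $k=1$.
\item[(C)] $\cU$ is any nonempty compact set, $\cE$ and $\|\cdot\|_*$ are as in (S) with $r>\frac{3n}2+1$, and $k=n+1$.
\end{enumerate}
Here $H^r(\Ball_\rho)$ is the Hilbert space of restrictions of elements of $H^r(\R^n)$. In each case, for $\nu$ of zero mass supported in $\Ball_\rho$,
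\begin{equation}\label{eq:dual}
|\langle\phi,\nu\rangle|\le\|\phi\|_{\cE}\|\nu\|_*,\qquad \|\delta_x-\delta_{x'}\|_*\le C|x-x'|.
\end{equation}
\begin{enumerate}
\item[(A3)] $L$ is locally of class $\cC^{k+1}$. For every $\rho>0$, the following hold uniformly over probability measures $m,m'$ on $\Ball_\rho$.
\begin{enumerate}
\item[(i)] $A(\cdot,m)$, $\frac{dF}{dm}(m)$ and $\frac{dF_T}{dm}(m)$ are bounded in $\cC^{k+1}(\Ball_\rho)$, and $\frac{dA}{dm}(\cdot,m)(\cdot)$ is bounded in $\cC^{k+1}(\Ball_\rho\times\Ball_\rho)$.
\item[(ii)] The map $x\mapsto\frac{dA}{dm}(x,m)$ is bounded in $\cC^k(\Ball_\rho;\cE^n)$.
\item[(iii)] For $x\in\Ball_\rho$,
\begin{align*}
\Big|A(x,m')-A(x,m)-\Big\langle\frac{dA}{dm}(x,m),m'-m\Big\rangle\Big|&\le C_\rho\|m'-m\|_*^2,\\
F(m')-F(m)-\Big\langle\frac{dF}{dm}(m),m'-m\Big\rangle&\le C_\rho\|m'-m\|_*^2,
\end{align*}
and the second inequality also holds for $F_T$.
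\end{enumerate}
\end{enumerate}
We assume (A1)--(A3) throughout, in one of the three cases.

\begin{rem}\label{rem:smooth}
We call the data \emph{smooth} if (A1) and (A2) hold, $L$ is $C^\infty$, and $A,F,F_T$ and their first two functional derivatives have space derivatives of every order, bounded when the space variables and the support of $m$ stay in a ball. Smooth data satisfy (A3) for all $r$ and $k$. Indeed, (iii) follows from Taylor's formula in $m$ and, after a cutoff, from the inequality $|\langle K,\nu\otimes\nu\rangle|\le\|K\|_{H^r\otimes H^r}\|\nu\|^2_{H^{-r}}$. Examples are
\[
A(x,m)=\int A_1(x,x')\,dm(x'),\qquad F(m)=\int f\,dm+\iint K\,dm\,dm,
\]
where $A_1,K,f$ are $C^\infty$, $A_1$ and $K$ are Lipschitz, $D^2f$ is bounded, and $f,K$ are bounded below. In case (W), condition (ii) follows from (i). Condition (iii) then holds as soon as the mixed derivatives $D_1D_2\frac{d^2}{dm^2}$ of $A,F,F_T$ are locally bounded in the above sense. This is the order of differentiability used in \cite{BCY}.
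\end{rem}

\subsection{THE PROBLEM}

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, whose points label the agents, and let $X\in L^2(\Omega;\R^n)$. A control is an element $v$ of $L^2(\Omega;L^2(t,T;\R^d))$ with values in $\cU$. The state is the unique solution in $L^2(\Omega;\R^n)$ of
\begin{equation}\label{eq:state}
\frac{dX}{ds}=A(X(s),m_s)+Bv(s),\qquad m_s=X(s)_\#\mathbb P,\qquad X(t)=X.
\end{equation}
We set
\begin{equation}\label{eq:cost}
J_{Xt}(v)=\int_t^T\big[\mathbb E L(X(s),v(s))+F(m_s)\big]ds+F_T(m_T),\qquad V_\Omega(X,t)=\inf_vJ_{Xt}(v).
\end{equation}
The mean field value $U(m,t)$ is the infimum of $V_\Omega(X,t)$ over all probability spaces and all $X$ with law $m$. Hence $V_\Omega(X,t)\ge U(X_\#\mathbb P,t)$, and our aim is to bound the difference.

By (A1), (A2) and Gronwall's lemma, $J_{Xt}(v)$ is Lipschitz in $(X,v)$ on bounded subsets of $L^2$, uniformly in $\Omega$ and $t$. A bound on $J_{Xt}(v)$ gives a bound on the norm of $v$. It follows that
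\begin{equation}\label{eq:lip}
|V_\Omega(X,t)-V_\Omega(X',t)|\le C\|X-X'\|_{L^2}\qquad\text{if }|X|,|X'|\le R.
\end{equation}
From now on $R$ is fixed, and $C$ denotes constants that depend only on $R$ and the data.

\section{NECESSARY CONDITIONS OF OPTIMALITY}

\subsection{FINITELY MANY LABELS}

Let $I$ be a finite set. Each $\alpha\in I$ has an initial position $x_\alpha\in\Ball_R$ and a weight $w_\alpha\ge0$, with $\sum w_\alpha=1$. The state equation becomes
\begin{equation}\label{eq:finite}
\frac{dy_\alpha}{ds}=A(y_\alpha,m_s)+Bv_\alpha,\qquad m_s=\sum_\beta w_\beta\delta_{y_\beta(s)},\qquad y_\alpha(t)=x_\alpha.
\end{equation}
We write $J(w,v)$ for the cost and $\|v_\alpha\|$ for the norm in $L^2(t,T)$. Labels of weight zero do not affect the cost, and in Sections 3 and 4 we discard them. We call the pair $(w,v)$ \emph{regular} if $v$ minimizes $J(w,\cdot)$ in cases (S) and (W). In case (C), every pair with controls in $\cU$ is called regular. It is essential that the constants below depend neither on $I$ nor on $w$.

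\begin{prop}\label{prop:bound}
For every $w$ there is a regular pair $(w,v)$. Every regular pair satisfies
\begin{equation}\label{eq:bound}
\max_\alpha\|v_\alpha\|\le C,\qquad \max_{\alpha,s}|y_\alpha(s)|\le C.
\end{equation}
\end{prop}

\begin{proof}
Case (C) follows from Gronwall's lemma. In the other cases a minimizer exists by the direct method: $J(w,\cdot)$ is coercive, weak convergence of the finitely many controls implies uniform convergence of the states, and $L$ is convex in $v$.

Comparison with the zero control gives $\sum w_\beta\|v_\beta\|^2\le C$. We apply Gronwall's lemma first to $\sum w_\beta|y_\beta|$ and then to each $y_\beta$, and obtain
\begin{equation}\label{eq:ind}
|y_\beta(s)|\le C(1+\|v_\beta\|).
\end{equation}
In particular $m_s$ stays in a bounded subset of $\cP_2$.

Fix $\alpha$ and put $e=\|v_\alpha\|$. Replace $v_\alpha$ by $0$, keep the other controls, and denote the new states and measures by $\tilde y_\beta$ and $\tilde m_s$. They satisfy \eqref{eq:ind} as well, and $|\tilde y_\alpha|\le C$. Gronwall's lemma gives first $\sum_\beta w_\beta|\tilde y_\beta-y_\beta|\le Cw_\alpha e$, and then
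\begin{equation}\label{eq:others}
|\tilde y_\beta(s)-y_\beta(s)|\le Cw_\alpha e,\qquad\beta\ne\alpha.
\end{equation}
Since $DL$ grows at most linearly, the terms of the cost that involve $L$ and the labels $\beta\neq\alpha$ increase in total by at most $Cw_\alpha e$. The term with label $\alpha$ increases by at most $w_\alpha(C-e^2/\gamma)$.

By \eqref{eq:fd} and (A2),
\[
F(\tilde m_s)-F(m_s)=\sum_\beta w_\beta\big(f(\tilde y_\beta)-f(y_\beta)\big)
\]
for a function $f$ with $f(0)=0$, $|Df(x)|\le C(1+|x|)$ and $f(x)\ge-C(1+|x|)$. By \eqref{eq:ind} and \eqref{eq:others}, the labels $\beta\ne\alpha$ contribute at most $Cw_\alpha e$. By the lower bound on $f$, the label $\alpha$ contributes at most $Cw_\alpha(1+e)$. The same applies to $F_T$. Optimality of $v$ now yields
\[
0\le w_\alpha\big(C(1+e)-e^2/\gamma\big).
\]
Hence $e\le C$, and \eqref{eq:ind} completes the proof.
\end{proof}

\subsection{THE SYSTEM}

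Let $(w,v)$ be regular, and put $f_s=\frac{dF}{dm}(m_s)$ and $g=\frac{dF_T}{dm}(m_T)$. The adjoint states are defined by the linear system
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
-\frac{dz_\alpha}{ds}&=D_xA(y_\alpha,m_s)^*z_\alpha+D_xL(y_\alpha,v_\alpha)+D(f_s+p_s)(y_\alpha),\\
z_\alpha(T)&=Dg(y_\alpha(T)),
\end{aligned}\right.
\end{equation}
in which $p_s$ and $\pi_\alpha(s)$ are the following real functions on $\R^n$:
\begin{equation}\label{eq:pi}
p_s=\sum_\alpha w_\alpha\pi_\alpha(s),\qquad \pi_\alpha(s)=z_\alpha(s)\cdot\frac{dA}{dm}(y_\alpha(s),m_s).
\end{equation}
By \eqref{eq:bound}, (A3)(i) and Gronwall's lemma for $\max_\alpha|z_\alpha|$, we have
\begin{equation}\label{eq:zbound}
\max_{\alpha,s}|z_\alpha(s)|\le C.
\end{equation}
Consequently $f_s$, $p_s$ and $g$ are bounded in $\cC^{k+1}$ on every ball. We fix a cube $\cK$, depending only on $R$ and the data, that contains all the $y_\alpha(s)$.

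\begin{prop}\label{prop:family}
In cases (S) and (W), there are maps $Y_s,Z_s:\cK\to\R^n$, with norms at most $C$ in $\cC^k(\cK)$, such that
\[
y_\alpha(s)=Y_s(y_\alpha(T)),\qquad z_\alpha(s)=Z_s(y_\alpha(T)),\qquad \alpha\in I,\quad t\le s\le T.
\]
\end{prop}

\begin{proof}
Problem \eqref{eq:finite} is finite dimensional, and its coefficients are continuously differentiable by (A2). Its costate is $(w_\alpha z_\alpha)_{\alpha\in I}$. The first order condition for the minimizer is therefore
\[
D_vL(y_\alpha,v_\alpha)+B^*z_\alpha=0.
\]
By strong convexity and the implicit function theorem, this means $v_\alpha=\hat v(y_\alpha,z_\alpha)$, where $\hat v$ is locally of class $\cC^k$. Regard $m_s$, $f_s$ and $p_s$ as given. Then all the pairs $(y_\alpha,z_\alpha)$ solve the same differential equation in $\R^{2n}$:
\[
\left\{\begin{aligned}
\dot y&=A(y,m_s)+B\hat v(y,z),\\
-\dot z&=D_xA(y,m_s)^*z+D_xL(y,\hat v(y,z))+D(f_s+p_s)(y).
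\end{aligned}\right.
\]
By \eqref{eq:bound} and \eqref{eq:zbound} they stay in a fixed ball. Multiply the vector field by a smooth cutoff equal to $1$ on that ball. The new field is bounded in $\cC^k(\R^{2n})$, uniformly in $s$. Since $k\ge1$, its flow is bounded in $\cC^k$ on bounded sets. We take for $(Y_s(\eta),Z_s(\eta))$ the solution equal to $(\eta,Dg(\eta))$ at time $T$.
\end{proof}

\section{\textit{A PRIORI} ESTIMATES}

In this section $(w,v)$ is a regular pair. The space $\cE$ is taken on a ball $\Ball_\rho$ whose radius depends only on $R$ and the data. We choose it to contain $\cK$, the sets $Y_s(\cK)$, and the states produced by the controls $v$ under any other weights on $I$. The last requirement can be met because of the first bound in \eqref{eq:bound}.

\subsection{FIRST ESTIMATE}

We vary the weights and keep the controls. For $u\in\R^I$ with $\sum u_\alpha=0$, define
\begin{equation}\label{eq:Q}
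\nu_s=\sum_\alpha u_\alpha\delta_{y_\alpha(s)},\qquad \sigma_s=\sum_\alpha u_\alpha\pi_\alpha(s),\qquad
Q(u)=\|\nu_T\|_*^2+\int_t^T\big(\|\nu_s\|_*^2+\|\sigma_s\|_{\cE}^2\big)ds.
\end{equation}

\begin{prop}\label{prop:first}
If $\sum u_\alpha=0$ and $w+u\ge0$, then
\begin{equation}\label{eq:first}
J(w+u,v)\le J(w,v)+\sum_\alpha\ell_\alpha u_\alpha+CQ(u),
\end{equation}
where $\ell_\alpha=\int_t^T[L(y_\alpha,v_\alpha)+(f_s+p_s)(y_\alpha)]\,ds+g(y_\alpha(T))$.
\end{prop}

\begin{proof}
Let $\tilde y_\alpha$ and $\tilde m_s$ correspond to the weights $\tilde w=w+u$. Put $\Delta_\alpha=\tilde y_\alpha-y_\alpha$ and
\[
\mu_s=\tilde m_s-m_s=\nu_s+\sum_\alpha\tilde w_\alpha(\delta_{\tilde y_\alpha}-\delta_{y_\alpha}).
\]
By \eqref{eq:dual}, $\|\mu_s\|_*\le\|\nu_s\|_*+C\max_\alpha|\Delta_\alpha(s)|$. By (A3), the restriction of $A$ to points and measures in $\Ball_\rho$ is Lipschitz for $\|\cdot\|_*$. Gronwall's lemma gives
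\[
\bar\Delta:=\max_{\alpha,s}|\Delta_\alpha(s)|\le C\int_t^T\|\nu_s\|_*\,ds.
\]
Set $\epsilon_s=\bar\Delta+\|\nu_s\|_*$. Then $\|\mu_s\|_*\le C\epsilon_s$ and
\begin{equation}\label{eq:eps}
\epsilon_T^2+\int_t^T\epsilon_s^2\,ds\le CQ(u).
\end{equation}

We expand $A(\tilde y_\alpha,\tilde m_s)$ in the measure by (A3)(iii), and then in the position by (i) and (ii). This gives
\begin{equation}\label{eq:lin}
\frac{d\Delta_\alpha}{ds}=D_xA(y_\alpha,m_s)\Delta_\alpha+\Big\langle\frac{dA}{dm}(y_\alpha,m_s),\mu_s\Big\rangle+O(\epsilon_s^2).
\end{equation}
Also, for $\phi$ bounded in $\cC^2(\Ball_\rho)$,
\begin{equation}\label{eq:test}
\langle\phi,\mu_s\rangle=\langle\phi,\nu_s\rangle+\sum_\alpha\tilde w_\alpha D\phi(y_\alpha)\cdot\Delta_\alpha+O(\bar\Delta^2).
\end{equation}
Introduce
\[
\Theta(s)=\sum_\alpha\tilde w_\alpha z_\alpha\cdot\Delta_\alpha,\qquad b(s)=\sum_\alpha\tilde w_\alpha D_xL(y_\alpha,v_\alpha)\cdot\Delta_\alpha.
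\]
We have $\sum\tilde w_\alpha\pi_\alpha(s)=p_s+\sigma_s$. Hence \eqref{eq:adj} and \eqref{eq:lin} yield
\[
\frac{d\Theta}{ds}=-b(s)-\sum_\alpha\tilde w_\alpha D(f_s+p_s)(y_\alpha)\cdot\Delta_\alpha+\langle p_s+\sigma_s,\mu_s\rangle+O(\epsilon_s^2).
\]
We use \eqref{eq:test} with $\phi=f_s+p_s$, and the bound $|\langle\sigma_s,\mu_s\rangle|\le C\|\sigma_s\|_{\cE}\,\epsilon_s$. The result is
\begin{equation}\label{eq:theta}
b(s)+\langle f_s,\mu_s\rangle=\langle f_s+p_s,\nu_s\rangle-\frac{d\Theta}{ds}+O\big(\epsilon_s^2+\|\sigma_s\|_{\cE}^2\big).
\end{equation}

By (A1) and (A3)(iii), the running cost at time $s$ increases by at most
\[
\sum_\alpha u_\alpha L(y_\alpha,v_\alpha)+b(s)+\langle f_s,\mu_s\rangle+C\epsilon_s^2.
\]
By (A3)(iii) and \eqref{eq:test}, the terminal cost increases by at most $\langle g,\nu_T\rangle+\Theta(T)+C\epsilon_T^2$. Insert \eqref{eq:theta} and integrate. The terms in $\Theta$ cancel because $\Theta(t)=0$, and \eqref{eq:eps} gives \eqref{eq:first}.
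\end{proof}

\subsection{SECOND ESTIMATE}\label{sec:second}

Suppose now that $I$ is partitioned into groups $I_1,\dots,I_N$, with masses $a_i=\sum_{\alpha\in I_i}w_\alpha>0$. The labels in $I_i$ represent the pieces of agent $i$. A label $\alpha\in I_i$ is \emph{fractional} if $0<w_\alpha<a_i$. Let $S(w)$ be the set of fractional labels and $q(w)$ their number. Define
\[
\cT(w)=\Big\{u\in\R^I:\ u=0\text{ outside }S(w),\quad\sum_{\alpha\in I_i}u_\alpha=0\text{ for all }i\Big\},
\]
with the Euclidean norm $|u|$. A group that meets $S(w)$ contains at least two fractional labels. So at most $q(w)/2$ groups meet $S(w)$, and $\dim\cT(w)\ge q(w)/2$.

In case (S), let $\theta=r-\frac n2$ if $r\le n$. If $r>n$, fix $\theta$ with $\frac n2<\theta<\min(k,r-\frac n2)$. In both situations $0<\theta<k$ and $\theta\le r-\frac n2$. We define the decreasing sequence
\begin{equation}\label{eq:lambda}
\lambda_0(q)=\begin{cases}
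q^{-2\theta/n}&\text{in case (S)},\\
q^{-2/n}(n+\log q)&\text{in case (W)},\\
q^{-(2n+2)/(2n+1)}&\text{in case (C)}.
\end{cases}
\end{equation}

\begin{prop}\label{prop:second}
If $q=q(w)\ge1$, there is $u\in\cT(w)\setminus\{0\}$ such that $Q(u)\le C\lambda_0(q)|u|^2$.
\end{prop}

\begin{proof}
Every $u\in\cT(w)$ satisfies $Q(u)\le C(\sum|u_\alpha|)^2\le Cq|u|^2$. We may therefore assume that $q$ exceeds any fixed constant. Write $S=S(w)$.

We begin with an observation for cases (S) and (C). Let $\Pi\subset\R^S$ be a subspace of dimension at most $q/4$. Let $u^1,\dots,u^p$ be an orthonormal basis of $\cT(w)\cap\Pi^\perp$, so that $p\ge q/4$. Let $H$ be a Hilbert space, $\phi\in H^S$ and $\psi\in\Pi\otimes H$. Then $\sum_\alpha u^l_\alpha\psi_\alpha=0$ for each $l$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\frac1p\sum_{l=1}^p\Big\|\sum_{\alpha\in S}u^l_\alpha\phi_\alpha\Big\|_H^2\le\frac1p\sum_{\alpha\in S}\|\phi_\alpha-\psi_\alpha\|_H^2\le4\max_{\alpha\in S}\|\phi_\alpha-\psi_\alpha\|_H^2.
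\end{equation}
It suffices to choose $\Pi$ so that the average of $Q(u^l)$ over $l$ is at most $C\lambda_0(q)$.

\medskip\noindent\emph{Case (S).} Partition $\cK$ into $M^n$ equal cubes. Let $\Pi$ consist of the vectors $(P(y_\alpha(T)))_{\alpha\in S}$, where $P$ is a polynomial of degree less than $k$ on each cube. Then $\dim\Pi\le c_1M^n$, with $c_1$ depending on $n$ and $k$. Take the largest $M$ such that $c_1M^n\le q/4$, and put $h=1/M\le Cq^{-1/n}$.

If $\phi_\alpha=\Phi(y_\alpha(T))$ with $\Phi\in\cC^k(\cK;H)$, we can take for $\psi$ either zero or the Taylor polynomials of $\Phi$ on the cubes. So the left side of \eqref{eq:bessel} is at most
\begin{equation}\label{eq:taylor}
C\min\big(\|\Phi\|_\infty^2,\ h^{2k}\|\Phi\|^2_{\cC^k}\big).
\end{equation}
Take first $H=\cE$ and $\Phi=Z_s\cdot\frac{dA}{dm}(Y_s,m_s)$. This map is bounded in $\cC^k$ by Proposition \ref{prop:family} and (A3)(ii). Hence the average of $\|\sigma_s\|_{\cE}^2$ is at most $Ch^{2k}\le Ch^{2\theta}$.

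Take next $H=\mathbb C$ and $\Phi=e^{-i\xi\cdot Y_s}$, for $\xi\in\R^n$. Its norm in $\cC^k$ is at most $C(1+|\xi|)^k$, and $\sum u_\alpha\phi_\alpha$ is the Fourier transform of $\nu_s$ at $\xi$. Since $2r\ge n+2\theta$, integration of \eqref{eq:taylor} shows that the average of $\|\nu_s\|_*^2$ is at most
\[
C\int_{\R^n}(1+|\xi|)^{-n-2\theta}\min\big(1,h^{2k}(1+|\xi|)^{2k}\big)\,d\xi\le Ch^{2\theta}.
\]
For the last inequality, split the integral at $|\xi|=1/h$ and use $0<\theta<k$. The vectors $u^l$ do not depend on $s$, so the average of $Q(u^l)$ is at most $Ch^{2\theta}\le C\lambda_0(q)$.

\medskip\noindent\emph{Case (C).} Proposition \ref{prop:family} is not available. However, the controls are bounded, so $y_\alpha$ and $z_\alpha$ are Lipschitz in time with constant $C$. Partition $\cK$ into $M^n$ equal cubes, and $[t,T]$ into $M^{n+1}$ equal intervals with midpoints $s_j$. Let $\Pi$ be spanned by the vectors
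\[
\big(P(y_\alpha(s_j))\big)_{\alpha\in S}\quad\text{and}\quad\big(z^i_\alpha(s_j)P(y_\alpha(s_j))\big)_{\alpha\in S},\qquad1\le i\le n,\quad 1\le j\le M^{n+1},
\]
where $P$ is a polynomial of degree at most $n$ on each cube. Then $\dim\Pi\le c_2M^{2n+1}$, and we take the largest $M$ such that $c_2M^{2n+1}\le q/4$.

The map $x\mapsto\delta_x\in H^{-r}$ is of class $\cC^{n+1}$, because $r>n+1+\frac n2$. So is the map $x\mapsto\frac{dA}{dm}(x,m_s)\in\cE^n$, by (A3)(ii). Fix $s$ and a nearest $s_j$. In $\delta_{y_\alpha(s)}$ and $\pi_\alpha(s)$, replace $y_\alpha(s),z_\alpha(s)$ by $y_\alpha(s_j),z_\alpha(s_j)$, keeping $m_s$. Then replace the two maps by their Taylor polynomials on the cubes. Each step makes an error of at most $CM^{-n-1}$, and the results belong to $\Pi\otimes H^{-r}$ and $\Pi\otimes\cE$. By \eqref{eq:bessel}, the average of $Q(u^l)$ is at most $CM^{-2n-2}\le C\lambda_0(q)$.

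\medskip\noindent\emph{Case (W).} Here $Q$ is not a quadratic form, and we look instead for a vector with small support. Partition $\cK$ into $M^n$ equal cubes, where $M=\lfloor(q/4)^{1/n}\rfloor$. Form a bipartite multigraph whose vertices are these cubes and the groups that meet $S$. Each $\alpha\in S$ is an edge, joining its group to the cube that contains $y_\alpha(T)$. There are $q$ edges and at most $3q/4$ vertices, so the average degree is at least $8/3$ and there is a cycle.

Let $2j$ be the length of a shortest cycle, a double edge counting as a cycle of length two. By \cite{AHL}, a simple graph of girth $2j$ and average degree $\bar d\ge2$ has at least $2\sum_{i=0}^{j-1}(\bar d-1)^i$ vertices. Hence either $j=1$ or $(5/3)^{j-1}\le q$. In both cases $j\le C\log q$.

Let $u$ take the values $1$ and $-1$ alternately along this cycle, and $0$ elsewhere. Its sum at each vertex vanishes, so $u\in\cT(w)$, and $|u|^2=2j$. The edges of the cycle form $j$ pairs $(\alpha,\beta)$ with opposite signs that share a cube. For such a pair, Proposition \ref{prop:family} gives
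\[
|y_\alpha(s)-y_\beta(s)|+|z_\alpha(s)-z_\beta(s)|\le C/M.
\]
By \eqref{eq:dual} and (A3)(ii), $\|\nu_s\|_*+\|\sigma_s\|_{\cE}\le Cj/M$. Therefore $Q(u)\le CjM^{-2}|u|^2\le C\lambda_0(q)|u|^2$.
\end{proof}

\section{ROUNDING OF THE WEIGHTS}

Fix the groups $I_i$ and their masses, with $\sum a_i=1$ and $0<a_i\le a\le1$. Consider the product of simplices
\[
\cW=\Big\{w\in[0,\infty)^I:\ \sum_{\alpha\in I_i}w_\alpha=a_i\text{ for all }i\Big\}.
\]
We keep the notation $q(w)$ and $\cT(w)$ of Section \ref{sec:second}. The vertices of $\cW$ are the points with $q(w)=0$. At a vertex, each group has all its mass on one label.

\begin{prop}\label{prop:round}
Let $\cV:\cW\to\R$ be a function, and let $\lambda(1)\ge\lambda(2)\ge\dots\ge0$. Suppose that for every $w\in\cW$ with $q(w)\ge1$ there are $u\in\cT(w)\setminus\{0\}$ and $\ell\in\R$ such that
\begin{equation}\label{eq:hyp}
\cV(w+\tau u)\le\cV(w)+\ell\tau+\lambda(q(w))\,\tau^2|u|^2\qquad\text{whenever }w+\tau u\in\cW.
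\end{equation}
Then for every $w\in\cW$ there is a vertex $w^*$ such that
\begin{equation}\label{eq:round}
\cV(w^*)\le\cV(w)+a^2\sum_{q=1}^{\lceil1/a\rceil}\lambda(q).
\end{equation}
\end{prop}

\begin{proof}
Set
\[
\Psi(w)=\sum_i\sum_{\alpha\in I_i}w_\alpha(a_i-w_\alpha)=\sum_ia_i^2-|w|^2,\qquad
\Lambda(x)=\int_0^x\lambda\big(\lceil y/a^2\rceil\big)\,dy.
\]
Then $0\le\Psi(w)\le\min(a,a^2q(w))$, and $\Psi$ vanishes exactly at the vertices. The function $\Lambda$ is nondecreasing and concave.

Suppose that $w$ is not a vertex, and take $u$ as in \eqref{eq:hyp}. The number $\bar\lambda=\lambda(\lceil\Psi(w)/a^2\rceil)$ is a supergradient of $\Lambda$ at $\Psi(w)$, and $\bar\lambda\ge\lambda(q(w))$. Thus
\[
\Lambda(\Psi(w+\tau u))\le\Lambda(\Psi(w))-2\bar\lambda\tau\,w\cdot u-\lambda(q(w))\,\tau^2|u|^2.
\]
Put $\widetilde{\cV}=\cV+\Lambda\circ\Psi$. Adding \eqref{eq:hyp}, we get
\[
\widetilde{\cV}(w+\tau u)\le\widetilde{\cV}(w)+(\ell-2\bar\lambda\,w\cdot u)\tau.
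\]
The admissible $\tau$ form a compact interval with $0$ in its interior. One of its endpoints therefore gives a point $w'$ with $\widetilde{\cV}(w')\le\widetilde{\cV}(w)$. At $w'$ some fractional weight has reached zero, and the weights outside $S(w)$ have not moved. Hence $q(w')<q(w)$.

After finitely many such steps we reach a vertex $w^*$, and
\[
\cV(w^*)=\widetilde{\cV}(w^*)\le\widetilde{\cV}(w)\le\cV(w)+\Lambda(a).
\]
This implies \eqref{eq:round}.
\end{proof}

\section{THE COST OF THE ATOMS}

\subsection{STATEMENT OF RESULTS}

For $0<a\le1$, define $\omega(a)=a^2$ in case (C), and
\begin{equation}\label{eq:omega}
\text{(S):}\quad\omega(a)=\begin{cases}a^2,&r>n,\\ a^2\log(e/a),&r=n,\\ a^{2r/n},&r<n,\end{cases}
\qquad\quad
\text{(W):}\quad\omega(a)=\begin{cases}a^2,&n=1,\\ a^2\log^2(e/a),&n=2,\\ a^{1+2/n}\log(e/a),&n\ge3.\end{cases}
\end{equation}
Summing \eqref{eq:lambda}, we find in every case
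\begin{equation}\label{eq:sum}
a^2\sum_{q=1}^{\lceil1/a\rceil}\lambda_0(q)\le C\omega(a).
\end{equation}

\begin{thm}\label{thm:main}
Assume (A1)--(A3), in one of the cases (S), (W), (C). For every $R>0$ there is a constant $C$ with the following property. Let $0<a\le1$, and let $\Omega$ be a probability space with no atom of mass greater than $a$. If $|X|\le R$ and $0\le t\le T$, then
\begin{equation}\label{eq:main}
0\le V_\Omega(X,t)-U(X_\#\mathbb P,t)\le C\omega(a).
\end{equation}
In particular, if the data are smooth and $\cU$ is either $\R^d$ or a nonempty compact set, the difference is at most $Ca^2$.
\end{thm}

\subsection{PROOF OF THE THEOREM}

\begin{proof}
Only the upper bound needs a proof. Let $m=X_\#\mathbb P$ and $0<\epsilon<1$. On some probability space $(\Omega',\mathbb P')$, choose $X'$ with law $m$ and a control whose cost is at most $U(m,t)+\epsilon$. The norm of this control is at most $C$. Let $\chi:\Ball_R\to\Ball_R$ be a Borel map with finite range such that $|\chi(x)-x|\le\epsilon$. The set of $\cU$-valued paths in $L^2(t,T;\R^d)$ is separable. So we can approximate the control within $\epsilon$ by a control $v'$ that uses only finitely many paths $v^1,\dots,v^p$. Then
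\begin{equation}\label{eq:approx}
J_{\chi(X')t}(v')\le U(m,t)+C\epsilon.
\end{equation}

Next, $\Omega$ has a finite partition into sets of probability at most $a$. Indeed, all but finitely many atoms have total mass at most $a$, and the atomless part can be cut into small pieces. We refine this partition by the level sets of $\chi(X)$ and discard null sets. This gives sets $\Omega_1,\dots,\Omega_N$, of probabilities $0<a_i\le a$, such that $\chi(X)$ has a constant value $x_i$ on $\Omega_i$.

Let $I_i=\{i\}\times\{1,\dots,p\}$. Give the label $\alpha=(i,j)$ the initial position $x_i$, the control $v^0_\alpha=v^j$, and the weight
\[
w^0_\alpha=a_i\,\mathbb P'\big(v'=v^j\mid\chi(X')=x_i\big).
\]
Then $w^0\in\cW$. Since $\chi(X)$ and $\chi(X')$ have the same law, the joint law of position and control under $w^0$ is that of $(\chi(X'),v')$. Hence $J(w^0,v^0)=J_{\chi(X')t}(v')$.

For $w\in\cW$, define
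\[
\cV(w)=\min_vJ(w,v)\quad\text{in cases (S) and (W)},\qquad\cV(w)=J(w,v^0)\quad\text{in case (C)}.
\]
Given $w$ with $q(w)\ge1$, take a regular pair $(w,v)$ on the support of $w$, with $v=v^0$ in case (C). Let $u$ be given by Proposition \ref{prop:second}. It vanishes outside the support of $w$. So whenever $w+\tau u\in\cW$, Proposition \ref{prop:first} gives
\[
\cV(w+\tau u)\le J(w+\tau u,v)\le\cV(w)+\tau\sum_\alpha\ell_\alpha u_\alpha+C\lambda_0(q(w))\,\tau^2|u|^2.
\]
Proposition \ref{prop:round} applies with $\lambda=C\lambda_0$. Together with \eqref{eq:sum} and \eqref{eq:approx}, it provides a vertex $w^*$ such that
\[
\cV(w^*)\le U(m,t)+C\epsilon+C\omega(a).
\]
The number $\cV(w^*)$ is the cost of a choice of one control path for each group. We use that path on $\Omega_i$, and conclude that $V_\Omega(\chi(X),t)\le\cV(w^*)$. Finally we apply \eqref{eq:lip} and let $\epsilon\to0$. The statement on smooth data follows from Remark \ref{rem:smooth}.
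\end{proof}

\begin{rem}
If $\Omega$ is atomless, we can let $a\to0$ and obtain $V_\Omega(X,t)=U(X_\#\mathbb P,t)$ for bounded $X$. So $U$ is the value given by the lifting of Lions. Equivalences of this kind on atomless spaces are known; see \cite{CLOS}.
\end{rem}

\section{APPLICATION TO THE CONVERGENCE PROBLEM}

\subsection{THE HILBERT SPACE $\cH_m$ AND THE $N$-AGENT PROBLEM}

Let $V(m,t)$ be the value for $\Omega=(\R^n,m)$ and $X(x)=x$. This is the value function of the lifting in \cite{BCY}. For $\mathbf x=(x_1,\dots,x_N)$, let $V^N(\mathbf x,t)$ be the value for $\Omega=\{1,\dots,N\}$ with the uniform measure and $X(i)=x_i$. This is the $N$-agent problem, and $X$ has law $m^N_{\mathbf x}=\frac1N\sum\delta_{x_i}$. The points $x_i$ need not be distinct. Theorem \ref{thm:main} specializes as follows, with $\omega(0)=0$.

\begin{thm}\label{thm:N}
Under the assumptions of Theorem \ref{thm:main}, for $0\le t\le T$,
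\begin{align}
0\le V(m,t)-U(m,t)&\le C\omega\big(\max_xm(\{x\})\big)&&\text{if }m(\Ball_R)=1,\\
0\le V^N(\mathbf x,t)-U(m^N_{\mathbf x},t)&\le C\omega(1/N)&&\text{if }\mathbf x\in\Ball_R^N.\label{eq:N}
\end{align}
For smooth data, \eqref{eq:intro} holds.
\end{thm}

\subsection{OPTIMAL FLOWS}

When the costs are convex for the linear structure on measures, the estimate passes to the optimal flows. Let $K$ be a bounded, continuous, symmetric, positive semidefinite kernel, and write $|\nu|_K^2=\langle K,\nu\otimes\nu\rangle$.

\begin{prop}\label{prop:flows}
In addition to the assumptions of Theorem \ref{thm:main}, suppose that $A$ does not depend on $m$, and that $F_T$ and $m\mapsto F(m)-|m|_K^2$ are convex. Let $\mathbf x\in\Ball_R^N$. If $m^N_s$ and $m_s$ are flows of measures that are optimal for $V^N(\mathbf x,t)$ and $U(m^N_{\mathbf x},t)$ respectively, then
\[
\int_t^T|m^N_s-m_s|_K^2\,ds\le C\omega(1/N).
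\]
\end{prop}

\begin{proof}
Take the disjoint union of the two probability spaces, each with weight $\frac12$, and keep the controls. The states do not change, so the flow is $\frac12(m^N_s+m_s)$. By convexity,
\[
U\le\tfrac12(V^N+U)-\tfrac14\int_t^T|m^N_s-m_s|_K^2\,ds.
\]
We conclude by \eqref{eq:N}.
\end{proof}

For smooth data and $K=\phi\otimes\phi$, this says that the sum of $\phi$ over the $N$ agents differs from $N\langle\phi,m_s\rangle$ by a quantity bounded in $L^2(t,T)$, uniformly in $N$.

\subsection{OPTIMALITY OF THE RATES}

In each of the following examples the data are independent of $N$, and the costs are convex for the linear structure on measures.

\begin{thm}\label{thm:lower}
Let $d=n$, $A=0$, $B=I$, $L=\frac12|v|^2$, $F=0$ and $T=1$. Put
\[
\Gamma_N=\sup_{\mathbf x\in\Ball_R^N}\big(V^N(\mathbf x,0)-U(m^N_{\mathbf x},0)\big).
\]
In each of the following situations there are $R,c>0$ and a terminal cost $F_T$ such that (A1)--(A3) hold and the stated bound is true for all $N\ge1$.
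\begin{enumerate}
\item For any $n$, with smooth data, and with $\cU=\R^n$ or $\cU=\Ball_1$: $\ \Gamma_N\ge cN^{-2}$.
\item In case (S), for $\frac n2+1<r<n$ and $r-\frac n2<k<2r-n-1$: $\ \Gamma_N\ge cN^{-2r/n}$.
\item In case (W), for $n\ge3$: $\ \Gamma_N\ge cN^{-1-2/n}/\log^2(2N)$.
\end{enumerate}
\end{thm}

The interval for $k$ in the second statement is nonempty, since $r>\frac n2+1$.

\begin{proof}
Let $\eta\in C_c^\infty(\R^n)$ with $0\le\eta\le1$, and put $\psi(y)=-\eta(y)(1+\frac12|y|^2)$. We take $F_T(m)=\langle\psi,m\rangle+G(m)$ with $G\ge0$. Call $\frac12\|v\|^2+\psi(y(1))$ the individual cost of an agent. For an agent that goes from $0$ to $y$, it is at least
\begin{equation}\label{eq:indcost}
\tfrac12|y|^2+\psi(y)=-1+(1-\eta(y))\big(1+\tfrac12|y|^2\big)\ge-1,
\end{equation}
and the left side is attained by the constant control $y$.

\medskip\noindent\emph{First statement.} Let $e_1$ be a unit vector, and choose $\eta$ equal to $1$ exactly at $\pm e_1$. Let $\phi\in C_c^\infty$ be equal to $\pm1$ near $\pm e_1$, and set $G(m)=\langle\phi,m\rangle^2$. Choose $x_*$ so far away that $\frac12|y-x_*|^2+\psi(y)\ge1$ on the supports of $\eta$ and $\phi$, and let $R=|x_*|$. Place $N$ or $N-1$ agents at the origin, whichever number is odd. Place the remaining agent, if any, at $x_*$.

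In the mean field problem, we can send half of the mass at the origin to each of $\pm e_1$ and leave $x_*$ at rest. Then every individual cost is minimal and $G=0$. So $U$ is the average of the minimal individual costs.

In the $N$-agent problem there are two possibilities. Suppose that every agent from the origin ends in $\{\phi=\pm1\}$, and that the agent from $x_*$ ends in $\{\phi=0\}$. Then $N\langle\phi,m_1\rangle$ is an odd integer, so $G\ge N^{-2}$. Otherwise some agent exceeds its minimal individual cost by at least a fixed $c_0>0$, by \eqref{eq:indcost} and the choice of $x_*$. Hence $\Gamma_N\ge\min(N^{-2},c_0N^{-1})$.

\medskip\noindent\emph{Second and third statements.} Let $\eta=1$ on $[0,1]^n$, and let $m_*$ be Lebesgue measure on this cube. With $\kappa(x)=e^{-\pi|x|^2}$ and a summable sequence $b_j>0$, put
\[
K(x)=\sum_{j\ge1}b_j\kappa(2^jx),\qquad G(m)=\iint K(x-x')\,d(m-m_*)(x)\,d(m-m_*)(x').
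\]
Each term of the series contributes a nonnegative amount to $G$, since $\kappa$ is positive definite. Let all agents start at the origin. The terminal law $m_*$ and \eqref{eq:indcost} show that $U(\delta_0,0)=-1$. So $\Gamma_N$ is at least the infimum of $G$ over empirical measures $m$ of $N$ points.

We bound this infimum by the usual diagonal argument for energies. Since $\kappa\ge0$ and $\kappa(0)=\int\kappa=1$,
\[
\iint\kappa(2^j(x-x'))\,dm\,dm\ge\frac1N,\qquad\iint\kappa(2^j(x-x'))\,dm\,dm_*\le2^{-jn}.
\]
For the least $j$ such that $2^{jn}\ge4N$, we obtain
\begin{equation}\label{eq:diag}
\Gamma_N\ge b_j\Big(\frac1N-2\cdot2^{-jn}\Big)\ge\frac{b_j}{2N}.
\end{equation}

For the second statement take $b_j=2^{-j(2r-n)}$. Then
\[
0\le\widehat K(\xi)=\sum_{j\ge1}2^{-2rj}\widehat\kappa(2^{-j}\xi)\le C(1+|\xi|)^{-2r}.
\]
This gives (A3)(iii). It also gives $K\in\cC^{k+1}(\R^n)$, because $k+1<2r-n$, and hence (A2) and (A3)(i). For the third statement take $b_j=j^{-2}4^{-j}$. Then $K$ has bounded continuous derivatives up to order two, so the assumptions hold in case (W). In both cases \eqref{eq:diag} gives the required bound.
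\end{proof}

\begin{rem}
The constant in \eqref{eq:intro} cannot be made independent of $R$. Take $\psi$ and $\phi$ as in the proof of the first statement, and set
\[
F_T(m)=\sum_{j\in\mathbb Z}\big[\langle\psi(\cdot-j\zeta),m\rangle+\langle\phi(\cdot-j\zeta),m\rangle^2\big].
\]
Here $\zeta\in\R^n$ is so large that the translated supports are disjoint, and that travelling from $j\zeta$ to a support with another index has nonnegative individual cost. These data are smooth. Start agent $j$ at $j\zeta$, for $1\le j\le N$. Splitting each agent in two gives $U=-1$. In the $N$-agent problem, if every agent $j$ ends where $\phi(\cdot-j\zeta)=\pm1$, the quadratic terms add up to $1/N$. Otherwise some agent exceeds its minimal individual cost by a fixed amount. Thus $V^N-U\ge c/N$ along this sequence of configurations.
\end{rem}

\end{document}
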